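# A Short Proof of State Evolution for Multi-Layer Networks with Matrix-Valued Unknowns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher described the large-system behavior of their ML-Mat-VAMP algorithm by a state evolution theorem. We give a short, self-contained proof. One probabilistic step extracts asymptotically Gaussian vectors from the Haar matrices, using no property of the algorithm. The rest is Stein's identity and compactness. No Gram matrix of past iterates is inverted or factored, so singular covariances need no special treatment. The proof also shows that the printed theorem needs a correction: the backward messages carry a $d\times d$ gain, which the printed statement takes to be the identity. We prove the theorem with this gain, for both MAP and MMSE inference. The gain is the identity for additive noise and for matched MMSE inference, and we give a MAP example where it is not.

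## I. Introduction

Let $L$ be even, and let matrices $\mathbf Z^0_\ell\in\mathbb R^{n_\ell\times d}$ be generated from an input $\mathbf Z_0^0$ by the network

$$
\begin{aligned}
\mathbf Z^0_\ell&=\mathbf W_\ell\mathbf Z^0_{\ell-1}+\mathbf B_\ell+\boldsymbol\Xi_\ell, &&\ell=1,3,\dots,L-1,\\
\mathbf Z^0_\ell&=\phi_\ell(\mathbf Z^0_{\ell-1},\boldsymbol\Xi_\ell), &&\ell=2,4,\dots,L.
\end{aligned}\tag{1}
$$

The activations $\phi_\ell$ act row by row. The input and the noise matrices have i.i.d. rows, and for odd $\ell$ the noise rows are $\mathcal N(0,\mathbf N_\ell^{-1})$. The task is to recover the hidden matrices from $\mathbf Y=\mathbf Z_L^0$.

Pandit et al. [1] proposed the ML-Mat-VAMP algorithm for this task. Their main result [1, Thm. 1] concerns rotationally invariant weights, with $n_\ell\to\infty$ and $d$ fixed. It says that a typical row of each estimate behaves like a denoiser applied to the true row in Gaussian noise. The parameters of this model obey a deterministic recursion, the *state evolution* (SE).

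The argument in [1] uses the conditioning method of [2], [3], as adapted to Haar matrices in [4], [5] and to several layers in [6]. Each new iterate is regressed on all earlier ones, and the limit of the regression coefficients is found by inverting a growing Gram matrix. That matrix may be singular in the limit, and a standard remedy is a further perturbation argument [7]. Several steps of [1] are also delegated to [4] and [6].

The most direct alternative we know, and the closest to this paper, starts from Lu's Householder dice [8], which reveals a Haar matrix one orthonormal direction at a time. Çakmak and coauthors turned it into SE proofs for Gaussian matrices [9] and for Haar matrices [10], [11], including matrix-valued iterates. They write out an equivalent matrix-free dynamics and then match its Gram–Schmidt coefficients to the SE, using Cholesky factors and concentration estimates. Related representations for Gaussian matrices are due to Li and Wei [12] and Reeves [13].

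We borrow the revealing procedure from [8] and the completion to exact Gaussian vectors from [12], [13]. Our simplification is that *the coefficients never have to be identified*. They are bounded, so they converge along a subsequence. Whatever their limit, the iterate is asymptotically Gaussian, and its covariance is forced because orthogonal matrices preserve inner products. This removes the regression, the Cholesky analysis, the perturbation and all propagation of error bounds. Continuity with linear growth replaces the Lipschitz hypotheses. Unlike [9]–[13], we obtain no rate of convergence, and none is claimed in [1].

**The theorem as printed in [1] is false in general.** It represents a backward message as the true signal plus independent noise, whereas the signal must first be multiplied by a deterministic gain. Section V gives a counterexample. Theorem 1 below finds the limit of the same quantities in the full setting of [1], and it is the printed formula when the gain is the identity. For $d=1$ and $L=2$, such a gain was already postulated by Takahashi and Kabashima [14]. A comparable correction appears in [15].

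*Notation:* Random vectors are rows. For matrices with $n$ rows, $\langle\mathbf x,\mathbf y\rangle=\mathbf x^{\mathsf T}\mathbf y/n$. We write $\|\cdot\|$ for the Frobenius norm, $\|\mathbf x\|_\Gamma^2=\operatorname{Tr}(\mathbf x\Gamma\mathbf x^{\mathsf T})$, and $\dagger$ for the pseudo-inverse. Jacobians have entries $(\partial g/\partial r)_{ij}=\partial g_j/\partial r_i$. Finally, $\mathbf x\Rightarrow\mathsf X$ means that the empirical distribution of the rows of $\mathbf x$ converges to the law of $\mathsf X$ in the Wasserstein-2 metric.

## II. Example Applications

Two applications from [1], both with $L=2$, indicate where the gain matters.

### A. Multi-task Regression

Here $\mathbf Y=\mathbf W_1\mathbf Z_0^0+\boldsymbol\Xi$, with one column of $\mathbf Z_0^0$ per task. The noise is additive, so by Proposition 1 below the gain is the identity for both MAP and MMSE inference.

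### B. Learning the Input Layer of a Two-Layer Network

Here $\mathbf W_1$ holds the training inputs, $\mathbf Z_0^0$ holds the unknown weights, and $\phi_2(z,\xi)=\sigma(z)\mathbf F+\xi$ with $\mathbf F$ known. The gain is the identity for matched MMSE inference. For MAP inference it has to be tracked.

## III. Multi-Layer Matrix VAMP

### A. MAP and MMSE Denoisers

Layer $\ell$ has an *input side* with $n_{\ell-1}$ rows and an *output side* with $n_\ell$ rows. It receives a message $(\mathbf R^+,\Gamma^+)$ on the input side and a message $(\mathbf R^-,\Gamma^-)$ on the output side. The precisions $\Gamma^\pm$ are positive definite $d\times d$ matrices. The layer's belief is the density proportional to

$$
p(\mathbf Z_\ell\mid\mathbf Z_{\ell-1})\exp\!\Big(-\tfrac12\|\mathbf Z_\ell-\mathbf R^-\|^2_{\Gamma^-}-\tfrac12\|\mathbf Z_{\ell-1}-\mathbf R^+\|^2_{\Gamma^+}\Big).
$$

The denoisers $G_\ell^-$ and $G_\ell^+$ return the $\mathbf Z_{\ell-1}$ and $\mathbf Z_\ell$ components of its mode (MAP) or mean (MMSE). Layer $0$ has only an output side and uses the prior. Layer $L$ has only an input side and uses the likelihood of $\mathbf Y$. Arguments that do not exist are omitted throughout.

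### B. Algorithm Details

Given an estimate $\widehat{\mathbf Z}$ and the incoming message $(\mathbf R,\Gamma)$ on the same side, a layer sends out the message $(\mathbf R',\Gamma')$ defined by

$$
J=\frac1n\sum_{i=1}^n\frac{\partial\widehat{\mathbf Z}_{i:}}{\partial\mathbf R_{i:}},\qquad
\Lambda=J^{-1}\Gamma,\qquad \Gamma'=\Lambda-\Gamma,\qquad
\mathbf R'=(\widehat{\mathbf Z}\Lambda-\mathbf R\Gamma)(\Gamma')^{-1}.\tag{2}
$$

For both kinds of denoiser, $J$ is $\Gamma$ times a symmetric matrix, so $\Lambda$ and $\Gamma'$ are symmetric. Starting from $(\mathbf R^-_{0\ell},\Gamma^-_{0\ell})$, iteration $k=0,1,\dots$ makes two passes.

*Forward pass.* For $\ell=0,\dots,L-1$, compute
$$\widehat{\mathbf Z}^+_{k\ell}=G^+_\ell(\mathbf R^-_{k\ell},\mathbf R^+_{k,\ell-1},\Gamma^-_{k\ell},\Gamma^+_{k,\ell-1})$$
and obtain $\Lambda^+_{k\ell},\Gamma^+_{k\ell},\mathbf R^+_{k\ell}$ from (2).

*Backward pass.* For $\ell=L,\dots,1$, compute
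$$\widehat{\mathbf Z}^-_{k+1,\ell-1}=G^-_\ell(\mathbf R^-_{k+1,\ell},\mathbf R^+_{k,\ell-1},\Gamma^-_{k+1,\ell},\Gamma^+_{k,\ell-1})$$
and obtain $\Lambda^-_{k+1,\ell-1},\Gamma^-_{k+1,\ell-1},\mathbf R^-_{k+1,\ell-1}$ from (2).

### C. Local Coordinates

For odd $\ell$, take the singular value decomposition $\mathbf W_\ell=\mathbf V_\ell\operatorname{diag}(\mathbf S_\ell)\mathbf V_{\ell-1}$. The *local coordinates* of this layer are obtained by multiplying its input side by $\mathbf V_{\ell-1}$ and its output side by $\mathbf V_\ell^{\mathsf T}$. Even layers keep the original coordinates. For every $\ell$, passing from layer $\ell$ to layer $\ell+1$ is then multiplication by $\mathbf V_\ell$. The matrix $J$, a normalized trace over the row index, is unchanged.

In local coordinates every layer acts row by row. Indeed, a row of a linear layer with singular value $s$, rotated bias $b$ and rotated noise $\xi$ computes $z\mapsto sz+b+\xi$. We call this map $\phi_\ell$ too. Its denoisers minimize

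$$
\|z'-sz-b\|^2_{\mathbf N_\ell}+\|z'-r^-\|^2_{\Gamma^-}+\|z-r^+\|^2_{\Gamma^+}.\tag{3}
$$

The minimizer is linear in $(r^-,r^+,b)$, with coefficients continuous in $(s,\Gamma^-,\Gamma^+)$. A row that exists on only one side is assigned $s=0$, which decouples the two sides.

## IV. Analysis in the Large System Limit

### A. Large System Limit

The problems are indexed by $N$, with $n_\ell/N\to\beta_\ell\in(0,\infty)$ and $d$ fixed.

**Assumption 1 (Weights).** The matrices $\mathbf V_0,\dots,\mathbf V_{L-1}$ are independent and Haar orthogonal. The singular values are bounded uniformly in $N$.

**Assumption 2 (True variables and initialization).** In local coordinates, $\mathbf R^-_{0\ell}=\mathbf Z_\ell^0M_{0\ell}+\mathbf c_{0\ell}$ for a constant $d\times d$ matrix $M_{0\ell}$. Let $\mathbf w_\ell$ consist of $\mathbf c_{0\ell}$ together with

- $\mathbf Z_0^0$, if $\ell=0$;
- $(\mathbf S_\ell,\mathbf V_\ell^{\mathsf T}\mathbf B_\ell,\mathbf V_\ell^{\mathsf T}\boldsymbol\Xi_\ell)$, if $\ell$ is odd;
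- $\boldsymbol\Xi_\ell$, otherwise.

The *data* $\{\mathbf w_\ell,\Gamma^-_{0\ell}\}$ are independent of $\{\mathbf V_\ell\}$. Almost surely, $\mathbf w_\ell\Rightarrow\mathsf W_\ell$ and $\Gamma^-_{0\ell}\to\overline\Gamma^-_{0\ell}$.

The analysis in [1] takes $M_{0\ell}=I$ and an independent Gaussian limit for $\mathbf c_{0\ell}$. The choice $M_{0\ell}=0$, $\mathbf c_{0\ell}=0$ also covers initialization at zero. Appendix B explains how tuples are formed when $n_{\ell-1}\ne n_\ell$.

**Assumption 3 (Denoisers).** The SE of Appendix A is defined up to the iteration considered: its mean Jacobians are invertible and its precisions are positive definite. For even $\ell$, the map $\phi_\ell$, the denoisers and their Jacobians in (2) are jointly continuous and grow at most linearly in their row arguments, uniformly for precisions near the SE values.

The first sentence is implicit in [1], whose SE inverts these Jacobians and whose denoisers require positive definite precisions. The second follows from the uniform Lipschitz conditions of [1, Sec. IV-A and Assumption 2]. It holds for odd $\ell$ as well, by (3) and the bound on the singular values. For $\phi_\ell$, the proof needs continuity only almost everywhere under the limit law, so activations such as the sign are allowed.

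### B. Main Result

**Theorem 1.** *Fix $k\ge0$ and let Assumptions 1–3 hold. Let $\mathbf K^+_{k\ell}$, $\tau^-_{k\ell}$, $M_{k\ell}$, $\overline\Gamma^\pm_{k\ell}$, $\overline\Lambda^\pm_{k\ell}$ be the deterministic matrices given by the SE. Almost surely,*
$$(\Gamma^\pm_{k\ell},\Lambda^\pm_{k\ell})\to(\overline\Gamma^\pm_{k\ell},\overline\Lambda^\pm_{k\ell}),$$
*and, in the local coordinates of each layer $\ell=0,\dots,L$,*

$$
\begin{pmatrix}\mathbf Z^0_{\ell-1}\\ \mathbf Z^0_\ell\\ \widehat{\mathbf Z}^-_{k,\ell-1}\\ \widehat{\mathbf Z}^+_{k\ell}\end{pmatrix}
\Rightarrow
\begin{pmatrix}\mathsf A\\ \widetilde{\mathsf A}\\
G^-_\ell(\widetilde{\mathsf A}M_{k\ell}+\mathsf C_k,\ \mathsf A+\mathsf B_{k-1},\ \overline\Gamma^-_{k\ell},\ \overline\Gamma^+_{k-1,\ell-1})\\
G^+_\ell(\widetilde{\mathsf A}M_{k\ell}+\mathsf C_k,\ \mathsf A+\mathsf B_{k},\ \overline\Gamma^-_{k\ell},\ \overline\Gamma^+_{k,\ell-1})\end{pmatrix}.\tag{4}
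$$

*Here $(\mathsf A,\mathsf B_{k-1},\mathsf B_k)$ is jointly Gaussian with $(\mathsf A,\mathsf B_j)\sim\mathcal N(0,\mathbf K^+_{j,\ell-1})$ and is independent of $\mathsf W_\ell$. The true output is $\widetilde{\mathsf A}=\phi_\ell(\mathsf A,\mathsf W_\ell)$, or the limit of $\mathbf Z_0^0$ if $\ell=0$. For $k\ge1$, $\mathsf C_k\sim\mathcal N(0,\tau^-_{k\ell})$ is independent of all these variables, and $\mathsf C_0$ is the limit of $\mathbf c_{0\ell}$. The convergence holds jointly over any finite set of iterations.*

The proof is in Appendices C–E. The statement departs from [1, Thm. 1] in three ways.

1. The gain $M_{k\ell}$ appears where [1] has $I$. For $k\ge1$, formula (6) below shows that $M_{k\ell}=I$ exactly when $\langle\mathbf Z^0_\ell,\mathbf R^-_{k\ell}-\mathbf Z^0_\ell\rangle\to0$. This condition is necessary for the message to be the signal plus independent centered noise.
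2. The third row of (4) uses the forward message of iteration $k-1$, as the algorithm does.
3. The matrices $\mathbf K^+_{k\ell}$ and $\tau^-_{k\ell}$ are computed from uncentered second moments and are only claimed to be positive semidefinite. Section V contains a singular one.

When all gains are $I$, the SE is that of [1]. This happens in two main cases.

**Proposition 1.** *Let $M_{0\ell}=I$. Then $M_{k\ell}=I$ for all $k,\ell$ under either of the following conditions.*

*(a) Additive noise: $\phi_\ell(z,\xi)=z+\xi$ for all even $\ell\geq 2$.*

*(b) Matched MMSE: the denoisers are MMSE, and in each layer $\mathsf C_0\sim\mathcal N(0,(\overline\Gamma^-_{0\ell})^{-1})$. The input or noise component of $\mathsf W_\ell$ has its model law. This component, $\mathsf C_0$, and the pair (singular value, bias) are mutually independent.*

## V. An Example with Non-Identity Gain

We use MAP denoisers and the initialization analyzed in [1]. Take $L=2$, $d=1$, $n_\ell=N$, unit singular values and no bias. Let $\mathbf Z_0^0$ and $\boldsymbol\Xi_1$ have i.i.d. $\mathcal N(0,\frac12)$ entries. For a small $\varepsilon>0$, let the last layer be the channel

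$$p(y\mid z)=\tfrac12(1+\varepsilon y\sin z),\qquad y\in[-1,1].$$

Realize it by taking $\phi_2(z,\cdot)$ to be the quantile function and the noise to be uniform. This $\phi_2$ is Lipschitz, because the density is bounded below and has a bounded $z$-derivative. The denoiser $G_2^-$ minimizes

$$\tfrac\gamma2(z-r)^2-\log(1+\varepsilon y\sin z).$$

For $\gamma$ near $1$ this objective is uniformly strongly convex, and the logarithm has bounded derivatives of every order. So $G_2^-$ and its Jacobian are uniformly Lipschitz, as [1] requires.

The first two layers are Gaussian, and (2) gives $\mathbf R^+_{00}=\mathbf R^+_{01}=0$, $\Gamma^+_{00}=2$ and $\Gamma^+_{01}=1$. In the last layer, therefore, $\mathsf A\sim\mathcal N(0,1)$ and $\mathsf B_0=-\mathsf A$, so $\mathbf K^+_{01}$ is singular. At $r=0$ and $\gamma=1$, the stationarity equation and its derivative give, uniformly in $y$,

$$G_2^-=\varepsilon y+O(\varepsilon^3),\qquad \partial G_2^-/\partial r=1-2\varepsilon^2y^2+O(\varepsilon^4).$$

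The observation $\mathsf Y$ is uniform on $[-1,1]$, and $\mathbb E[\mathsf A\mathsf Y]=\frac\varepsilon3\mathbb E[\mathsf A\sin\mathsf A]=\frac\varepsilon3e^{-1/2}$. Hence $1-\overline J=\frac23\varepsilon^2+O(\varepsilon^4)$, and the outgoing precision is positive. The outgoing message is $G_2^-/(1-\overline J)$, so

$$M_{11}=\frac{\mathbb E[\mathsf A\,G_2^-]}{1-\overline J}=\tfrac12e^{-1/2}+O(\varepsilon)\ne1.$$

In local coordinates the linear layer passes this message on unchanged, with precision $\overline\Gamma^-_{10}=2\overline\Gamma^-_{11}/(2+\overline\Gamma^-_{11})>0$. Thus $M_{10}=M_{11}$. The limiting input denoiser is $r\mapsto\kappa r$, where $\kappa=\overline\Gamma^-_{10}/(2+\overline\Gamma^-_{10})>0$. Theorem 1 gives

$$\langle\mathbf Z_0^0,\widehat{\mathbf Z}^+_{10}\rangle\to\kappa M_{10}/2 .$$

The printed formula gives $\kappa/2$ for every choice of noise variance, so it fails. Singularity is not the cause. A small nonzero prior mean makes the matrices $\mathbf K^+$ nonsingular, and the discrepancy persists by continuity.

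The gap in [1] lies in its appeal to symmetry for the backward pass. Update (2) cancels the mean derivative with respect to the incoming message. A backward message also depends on the true input of the layer, and that dependence is not cancelled.

## Conclusions

The SE of ML-Mat-VAMP follows from one property of adaptively applied Haar matrices, Stein's identity and compactness. The backward messages carry a gain that can be dropped for additive noise and for matched MMSE inference, but not in general. Finite-sample rates would require control of the coefficients that this proof leaves unidentified.

## Appendix A. State Evolution Equations

The SE runs the network and the algorithm on one random row per layer. Layer $\ell$ carries three independent objects:

- the data row $\mathsf W_\ell$, which includes $\mathsf C_{0\ell}$;
- a centered Gaussian family $(\mathsf A_\ell,\mathsf B_{0\ell},\mathsf B_{1\ell},\dots)$;
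- a centered Gaussian family $(\mathsf C_{1\ell},\mathsf C_{2\ell},\dots)$.

Its true output is $\widetilde{\mathsf A}_\ell=\phi_\ell(\mathsf A_\ell,\mathsf W_\ell)$, with $\widetilde{\mathsf A}_0$ the limit of $\mathbf Z_0^0$. Its incoming messages $\mathbf R^+_{k,\ell-1}$ and $\mathbf R^-_{k\ell}$ are represented by $\mathsf A_\ell+\mathsf B_{k\ell}$ and $\widetilde{\mathsf A}_\ell M_{k\ell}+\mathsf C_{k\ell}$.

Apply the denoisers and (2) to these rows, replacing the average $J$ by an expectation $\overline J$. This defines $\overline\Lambda^\pm_{k\ell}$, $\overline\Gamma^\pm_{k\ell}$, and outgoing rows $\mathsf X^+_{k\ell}$ and $\mathsf X^-_{k\ell}$ that represent $\mathbf R^+_{k\ell}$ and $\mathbf R^-_{k,\ell-1}$.

The Gaussian families are built one variable at a time, in the order of computation, through the correspondence

$$
\widetilde{\mathsf A}_\ell\mapsto\mathsf A_{\ell+1},\qquad
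\mathsf X^+_{k\ell}-\widetilde{\mathsf A}_\ell\mapsto\mathsf B_{k,\ell+1},\qquad
\mathsf X^-_{k\ell}-\mathsf A_\ell M_{k,\ell-1}\mapsto\mathsf C_{k,\ell-1}.\tag{5}
$$

*Each Gaussian family has the same joint second moments as the variables mapped to it.* In particular, $\mathbf K^+_{k\ell}$ is the second-moment matrix of $(\widetilde{\mathsf A}_\ell,\mathsf X^+_{k\ell}-\widetilde{\mathsf A}_\ell)$, and $\tau^-_{k,\ell-1}$ is that of $\mathsf X^-_{k\ell}-\mathsf A_\ell M_{k,\ell-1}$. For $k\ge1$ the gain is

$$
M_{k,\ell-1}=I+\mathbb E[\mathsf A_\ell^{\mathsf T}\mathsf A_\ell]^\dagger\,\mathbb E[\mathsf A_\ell^{\mathsf T}(\mathsf X^-_{k\ell}-\mathsf A_\ell)].\tag{6}
$$

Since $\mathsf A_\ell^{\mathsf T}$ lies almost surely in the range of $\mathbb E[\mathsf A_\ell^{\mathsf T}\mathsf A_\ell]$, this choice gives

$$\mathbb E[\mathsf A_\ell^{\mathsf T}(\mathsf X^-_{k\ell}-\mathsf A_\ell M_{k,\ell-1})]=0.\tag{7}$$

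## Appendix B. Large System Limit Details

Wasserstein-2 convergence is equivalent to weak convergence together with convergence of the mean squared norm. It is also equivalent to weak convergence together with uniform integrability of the squared norm [16, Def. 6.8 and Thm. 6.9]. We use three standard consequences.

**(P1)** *Let $\mathbf x\Rightarrow\mathsf X$ and $\theta_N\to\theta$. Suppose $f$ is almost surely continuous at $(\mathsf X,\theta)$, and $\|f(x,\theta')\|\le C(1+\|x\|)$ for $\theta'$ near $\theta$. Then $(\mathbf x,f(\mathbf x,\theta_N))\Rightarrow(\mathsf X,f(\mathsf X,\theta))$. In particular, its row averages and Gram matrices converge.*

The continuous mapping theorem gives weak convergence, and the growth bound preserves uniform integrability.

**(P2)** *Changing $\mathbf x$ by a matrix of norm $o(\sqrt N)$ does not change its limit.*

To see this, couple the rows that have the same index.

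**(P3)** *Let $\mathbf w\Rightarrow\mathsf W$ almost surely. Let $\mathbf g$ be independent of $\mathbf w$, with a fixed number of columns and i.i.d. standard Gaussian entries. Then $(\mathbf w,\mathbf g)\Rightarrow(\mathsf W,\mathsf G)$ almost surely, where $\mathsf G$ is standard Gaussian and independent of $\mathsf W$.*

For bounded continuous $\psi$, put $\overline\psi(w)=\mathbb E\psi(w,\mathsf G)$. By Hoeffding's inequality given $\mathbf w$ and the Borel–Cantelli lemma, the row average of $\psi(\mathbf w,\mathbf g)-\overline\psi(\mathbf w)$ tends to zero almost surely. The row average of $\overline\psi(\mathbf w)$ tends to $\mathbb E\psi(\mathsf W,\mathsf G)$. Countably many $\psi$ determine weak convergence, and a chi-square tail bound handles the mean squared norm of $\mathbf g$.

*Layers with unequal sides.* If $n_{\ell-1}\ne n_\ell$, we pad the shorter matrices with zero rows. We include in $\mathbf w_\ell$ two 0/1 columns marking the genuine rows of each side. A limit variable is understood to be multiplied by the mark of its side. An expectation that replaces an average over one side is conditional on that mark being 1.

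Padding never affects a genuine row, since $s=0$ there. The marks belong to $\mathsf W_\ell$, so conditioning on them does not affect the Gaussian variables. A padded Gaussian matrix is a full one multiplied by a mark, so (P3) still applies. We therefore suppress the marks.

## Appendix C. Proof of Theorem 1

We use Theorem 2, which is stated in Appendix D and proved independently in Appendix E.

### C.1 The Algorithm as a List of Products

Work in the local coordinates of layer $\ell$. Let $\mathbf a_\ell$ and $\widetilde{\mathbf a}_\ell$ be its true input and output. Let $\mathbf x^+_{k\ell}$ and $\mathbf x^-_{k\ell}$ be its outgoing messages $\mathbf R^+_{k\ell}$ and $\mathbf R^-_{k,\ell-1}$. In parallel with (5), consider the products

$$
\mathbf a_{\ell+1}=\mathbf V_\ell\widetilde{\mathbf a}_\ell,\qquad
\mathbf b_{k,\ell+1}=\mathbf V_\ell(\mathbf x^+_{k\ell}-\widetilde{\mathbf a}_\ell),\qquad
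\mathbf c_{k,\ell-1}=\mathbf V_{\ell-1}^{\mathsf T}(\mathbf x^-_{k\ell}-\mathbf a_\ell M_{k,\ell-1}).\tag{8}
$$

The messages entering layer $\ell$ are exactly $\mathbf a_\ell+\mathbf b_{k\ell}$ and $\widetilde{\mathbf a}_\ell M_{k\ell}+\mathbf c_{k\ell}$. So the input of each product is a function of the data and of earlier outputs. If an update is undefined for some $N$, give its results arbitrary fixed values. The argument below shows that this happens only finitely often.

Apply Theorem 2 to the products (8) up to the iteration considered. It supplies matrices $\mathbf H^\pm_\ell$ such that, almost surely, in each layer

$$(\mathbf w_\ell,\mathbf H^+_{\ell-1},\mathbf H^-_\ell)\Rightarrow(\mathsf W,\mathsf H^+,\mathsf H^-).\tag{9}$$

The three limits are independent, and $\mathsf H^\pm$ are standard Gaussian. Fix an outcome for which (9) holds and the initial precisions converge. All sequences are now deterministic.

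### C.2 The Induction

It suffices to show that every subsequence of $N$ has a further subsequence along which the conclusions hold. We go through the finitely many products in order, thinning the subsequence so as to maintain the following.

> **(I)** In each layer, the outputs of (8) received so far converge jointly with (9). The limits of $\mathbf a_\ell$ and $\mathbf b_{j\ell}$ are linear functions of $\mathsf H^+$. The limits of $\mathbf c_{j\ell}$, $j\ge1$, are linear functions of $\mathsf H^-$. Both families have the second moments prescribed by the SE. The matrices $\Gamma,\Lambda$ computed so far converge to their SE values.

Before the first product, (I) holds by the choice of outcome. By the independence in (9), the limits in (I) have exactly the joint law of Appendix A.

Suppose the next product has input $\mathbf q$, computed in layer $\ell$, and output $\mathbf p$.

*The input converges.* If the product follows an update (2), then $J\to\overline J$ by (P1). So the update is defined for large $N$, and $\Lambda,\Gamma'$ converge to their SE values. In every case (P1) then shows that $\mathbf q$ converges, jointly with everything in its layer, to the corresponding left-hand side $\mathsf Q$ in (5).

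Regard the outgoing row $\mathsf X$ as a function of the incoming row $\mathsf R$ on the same side, with the other arguments of the denoiser held fixed. By (2),

$$\mathbb E[\partial\mathsf X/\partial\mathsf R]=(\overline J\,\overline\Lambda-\overline\Gamma)(\overline\Lambda-\overline\Gamma)^{-1}=0.\tag{10}$$

*The input is orthogonal to the Gaussian variables on its side.* We use Stein's identity: if $\mathsf H$ is a standard Gaussian row, $\alpha$ is any matrix, and $f$ is $C^1$ with $f$ and $\partial f$ of polynomial growth, then
$$\mathbb E[\mathsf H^{\mathsf T}f(\mathsf H\alpha)]=\alpha\,\mathbb E[\partial f(\mathsf H\alpha)].$$

For a forward product, condition on $(\mathsf W,\mathsf H^+)$. If $\mathsf Q=\widetilde{\mathsf A}$, it is now constant. Otherwise it depends on $\mathsf H^-$ only through the incoming row $\mathsf R^-$, which is affine in $\mathsf H^-$. Stein's identity and (10) give
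$$\mathbb E[(\mathsf H^-)^{\mathsf T}\mathsf Q]=0.$$

For a backward product, write $\mathsf A=\mathsf H^+\alpha_0$ and $\mathsf R^+=\mathsf H^+\alpha_1$, and let $\Pi=\alpha_0\alpha_0^\dagger$. Then
$$\mathsf H^+=\mathsf A\alpha_0^\dagger+\mathsf H^+(I-\Pi),$$
and the last term is independent of $(\mathsf A,\mathsf W,\mathsf H^-)$. Given these three variables, $\mathsf Q$ depends only on $\mathsf R^+$. Stein's identity, (7) and (10) give

$$
\mathbb E[(\mathsf H^+)^{\mathsf T}\mathsf Q]=(\alpha_0^\dagger)^{\mathsf T}\,\mathbb E[\mathsf A^{\mathsf T}\mathsf Q]+(I-\Pi)\alpha_1\,\mathbb E[\partial\mathsf X/\partial\mathsf R^+]=0.
$$

*The output is Gaussian.* Let $\mathbf H^\pm$ belong to the Haar matrix in this product. Use upper signs for a forward product and lower signs for a backward one. We have shown that $\langle\mathbf H^\mp,\mathbf q\rangle\to0$.

The matrix $\langle\mathbf H^\pm,\mathbf p\rangle$ has fixed size. It is bounded by the Cauchy–Schwarz inequality, since $\|\mathbf p\|=\|\mathbf q\|=O(\sqrt N)$. Thin the subsequence so that it converges to some $\alpha$. Theorem 2(b) gives

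$$\|\mathbf p-\mathbf H^\pm\alpha\|=o(\sqrt N).$$

By (P1) and (P2), $\mathbf p\Rightarrow\mathsf H^\pm\alpha$, jointly with everything in the receiving layer.

*Its covariance is correct.* Let $(\mathbf q',\mathbf p')$ be this product or an earlier one with the same Haar matrix and direction. By orthogonality,

$$\langle\mathbf p,\mathbf p'\rangle=\langle\mathbf q,\mathbf q'\rangle\to\mathbb E[\mathsf Q^{\mathsf T}\mathsf Q'].$$

This is the rule following (5), so (I) is maintained.

After the last product, (P1) applied to the denoisers gives (4), jointly over the iterations. The limit law is that of the SE and does not depend on the subsequence. ∎

*Remark.* If Assumption 2 is given only without the marks of Appendix B, the conclusions on each side of a layer are unchanged. The marked data converge along subsequences, and the proof of (P3) covers all of these at once. The output-side law of the data is the given one. An input-side variable $F$ reduces at $s=0$ to a function $F_0$ of the Gaussian variables alone. Its mean is therefore $\mathbb EF_0+(\beta_\ell/\beta_{\ell-1})\mathbb E_{\rm out}[F-F_0]$ along every subsequence, where $\mathbb E_{\rm out}$ is the output-side expectation.

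## Appendix D. General Multi-Layer Recursions

Let the Haar matrices and the data satisfy Assumptions 1 and 2. A *recursion* is a finite list of products, each either *forward*, $\mathbf p=\mathbf V_\ell\mathbf q$, or *backward*, $\mathbf p=\mathbf V_\ell^{\mathsf T}\mathbf q$. The layers, directions and numbers of columns are fixed in advance and do not depend on $N$. Each input $\mathbf q$ is an arbitrary measurable function of the data and the earlier outputs.

**Theorem 2.** *For every recursion there are random matrices $\mathbf H^\pm_\ell$, with $n_\ell$ rows and fixed numbers of columns, with the following properties.*

*(a) Almost surely, $(\mathbf w_\ell,\mathbf H^+_{\ell-1},\mathbf H^-_\ell)\Rightarrow(\mathsf W_\ell,\mathsf H^+,\mathsf H^-)$ for each $\ell$. The three limits are independent, and $\mathsf H^\pm$ are standard Gaussian.*

*(b) Every forward product (upper signs) and backward product (lower signs) with $\mathbf V_\ell$ satisfies*

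$$
n_\ell^{-1/2}\,\big\|\mathbf p-\mathbf H^\pm_\ell\langle\mathbf H^\pm_\ell,\mathbf p\rangle\big\|=\big\|\langle\mathbf H^\mp_\ell,\mathbf q\rangle\big\|.
$$

## Appendix E. Proof of Theorem 2

### E.1 Construction and Proof of (b)

Split the products into single columns, indexed by $t$, and take $N$ large. For each $\ell$ we build two orthonormal lists $(u_t)$ and $(v_t)$ with $v_t=\mathbf V_\ell u_t$, adding one pair at each step that uses $\mathbf V_\ell$. Write $n=n_\ell$.

At a forward step, extend the $u$-list by a unit vector $u_t$ so that its span contains the input. To do so, apply Gram–Schmidt to the input. If the input is already in the span, use instead the first coordinate vector that is not. Set $v_t=\mathbf V_\ell u_t$ and $h_t=\sqrt n\,v_t$.

At a backward step, extend the $v$-list in the same way. Set $u_t=\mathbf V_\ell^{\mathsf T}v_t$ and $h_t=\sqrt n\,u_t$.

Let $\mathbf H^+_\ell$ and $\mathbf H^-_\ell$ collect the columns $h_t$ of the forward and backward steps that use $\mathbf V_\ell$. A forward input $q$ lies in the span of the $u$-list, so

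$$p=\sum_{t\text{ forward}}v_t\,(u_t^{\mathsf T}q)+\sum_{t\text{ backward}}v_t\,(u_t^{\mathsf T}q).$$

The first sum is $\mathbf H_\ell^+\langle\mathbf H_\ell^+,p\rangle$, and the second has norm $\sqrt n\,\|\langle\mathbf H_\ell^-,q\rangle\|$. For a backward product, exchange the two lists. Summing squares over the columns gives (b).

### E.2 Proof of (a)

Let $O$ be a uniformly distributed isometry between two Euclidean spaces of equal dimension, and let $u$ be a fixed unit vector. Then $Ou$ is uniform on the sphere. Given $Ou$, the restriction of $O$ to $u^\perp$ is a uniform isometry onto $(Ou)^\perp$. Indeed, composing $O$ with an isometry that fixes $u$ changes neither its law nor $Ou$. The same facts apply to $O^{-1}$.

Let $\mathcal F_t$ be generated by the data and all pairs $(u_s,v_s)$ with $s\le t$. The outputs up to step $t$ are $\mathcal F_t$-measurable, and hence so is the vector chosen by Gram–Schmidt at step $t+1$. By induction on $t$, the facts above show that, given $\mathcal F_t$, the $\mathbf V_\ell$ restrict to independent uniform isometries between the orthogonal complements of their lists.

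Consequently, given $\mathcal F_{t-1}$, the vector $h_t$ is uniform on the sphere of radius $\sqrt n$ in a known subspace of fixed codimension $r<t$. Let $P_t$ be the projector onto that subspace. Take standard Gaussian vectors $\widetilde g_t$, independent of each other and of everything else, and put

$$g_t=\|P_t\widetilde g_t\|\,\frac{h_t}{\sqrt n}+(I-P_t)\widetilde g_t .$$

This replaces the direction of $P_t\widetilde g_t$ by an independent uniform direction. So $g_t$ is standard Gaussian given $\mathcal F_{t-1}$ and $\widetilde g_1,\dots,\widetilde g_{t-1}$. Therefore the $g_t$ are independent of each other and of the data, and (P3) gives (a) with $g_t$ in place of $h_t$.

Finally,

$$\|g_t-h_t\|^2\le n^{-1}\big(\|P_t\widetilde g_t\|^2-n\big)^2+\|(I-P_t)\widetilde g_t\|^2 .$$

The two squared norms on the right are chi-square variables with $n-r$ and $r$ degrees of freedom, so the right side has bounded second moment. Hence $\sum_N\mathbb E\|g_t-h_t\|^4/N^2<\infty$, and $\|g_t-h_t\|=o(\sqrt N)$ almost surely. Now (P2) gives (a). ∎

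## Appendix F. Proof of Proposition 1

By (6), we must show that $\mathbb E[\mathsf A^{\mathsf T}(\mathsf X^--\mathsf A)]=0$ at each backward update of the SE.

**(a)** Argue downward from layer $L$, so that any incoming backward message has gain $I$. When the belief of a linear or additive layer is centered at the true values, it depends only on $(\mathsf B,\mathsf C,\mathsf W)$. The same is then true of $\mathsf X^--\mathsf A$. Its mean Jacobian in $\mathsf B$ vanishes by (10), and Stein's identity gives the claim.

**(b)** This is the matrix form of the usual matched-MMSE calculation [4], [6]. We drop the bars on the precisions. Call a backward message *calibrated* if its gain is $I$ and $\mathsf C$ has covariance $(\Gamma^-)^{-1}$. Call a forward message calibrated if $\mathsf B$ has covariance $(\Gamma^+)^{-1}$ and is uncorrelated with $\mathsf A+\mathsf B$. The initial messages are calibrated. We show that each update preserves this property.

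Let $\mathsf Z$ be the true row on the side being updated, and let $\widehat{\mathsf Z}$ be its estimate. If the incoming messages are calibrated, the belief gives the true conditional law of $\mathsf Z$ given the arguments of the denoiser. Put

$$e=\widehat{\mathsf Z}-\mathsf Z,\qquad u=\mathsf R-\mathsf Z,\qquad v=\mathsf X-\mathsf Z,$$

so that $v\Gamma'=e\Lambda-u\Gamma$. Differentiating the posterior mean gives $\overline J=\Gamma\,\mathbb E[e^{\mathsf T}e]$. Also, $e$ is orthogonal to $\widehat{\mathsf Z}$ and $\mathsf R$. Therefore

$$\mathbb E[e^{\mathsf T}e]=\mathbb E[u^{\mathsf T}e]=-\mathbb E[\mathsf Z^{\mathsf T}e]=\Lambda^{-1}.$$

Together with $\mathbb E[u^{\mathsf T}u]=\Gamma^{-1}$, this yields

$$\mathbb E[v^{\mathsf T}v]=(\Gamma')^{-1},\qquad \mathbb E[\mathsf Z^{\mathsf T}v]\,\Gamma'=-I-\mathbb E[\mathsf Z^{\mathsf T}u]\,\Gamma .$$

In a backward update, $\mathbb E[\mathsf Z^{\mathsf T}u]=-\Gamma^{-1}$, so $\mathbb E[\mathsf Z^{\mathsf T}v]=0$ and the gain is $I$. In a forward update, $\mathbb E[\mathsf Z^{\mathsf T}u]=0$, so $\mathbb E[(\mathsf Z+v)^{\mathsf T}v]=0$. By (5), the new message is calibrated in both cases. ∎

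## References

[1] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, and A. K. Fletcher, "Inference in multi-layer networks with matrix-valued unknowns," arXiv:2001.09396, 2020.

[2] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

[3] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[5] K. Takeuchi, "Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[6] P. Pandit, M. Sahraee-Ardakan, S. Rangan, P. Schniter, and A. K. Fletcher, "Inference with deep generative priors in high dimensions," *IEEE J. Sel. Areas Inf. Theory*, vol. 1, 2020.

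[7] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, vol. 9, 2020.

[8] Y. M. Lu, "Householder dice: A matrix-free algorithm for simulating dynamics on Gaussian and random orthogonal ensembles," *IEEE Trans. Inf. Theory*, vol. 67, 2021.

[9] B. Çakmak, Y. M. Lu, and M. Opper, "A convergence analysis of approximate message passing with non-separable functions and applications to multi-class classification," arXiv:2402.08676, 2024.

[10] B. Çakmak and G. Caire, "Multi-source approximate message passing with random semi-unitary dictionaries," arXiv:2410.13021, 2024.

[11] B. Çakmak, H. Yan, A. Fengler, G. Caire, and L. Liu, "An orthogonal approximate message passing framework for multiuser communications," arXiv:2606.26777, 2026.

[12] G. Li and Y. Wei, "A non-asymptotic framework for approximate message passing in spiked models," arXiv:2208.03313, 2022.

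[13] G. Reeves, "Dimension-free bounds for generalized first-order methods via Gaussian coupling," arXiv:2508.10782, 2025.

[14] T. Takahashi and Y. Kabashima, "Macroscopic analysis of vector approximate message passing in a model mismatch setting," arXiv:2001.02824, 2020.

[15] K. Takeuchi, "Generalized orthogonal approximate message-passing for sublinear sparsity," arXiv:2512.03326, 2025.

[16] C. Villani, *Optimal Transport: Old and New*. Springer, 2009.
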